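# Talagrand's inequality for the Dirichlet transport and a phase transition at the uniform distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the Dirichlet transport cost of Pal and Wong can be between the symmetric Dirichlet distribution with parameter $\alpha$ and a measure of given relative entropy. There are two main results. First, we find the optimal constant in the corresponding Talagrand inequality, up to a factor which tends to one with the dimension $n$, uniformly over all $\alpha>0$ and for both directions of transport. Its behavior changes at the uniform distribution. The constant is asymptotic to $1/(n(\alpha-1))$ for $\alpha>1$, to $(\log n)/n$ for $\alpha=1$, and to $\pi n^{-\alpha}/\sin\pi\alpha$ for $\alpha<1$. Second, for $\alpha\le1$ we solve the nonlinear extremal problem at the critical scale of entropy. Conditioning on a concentric simplex is asymptotically extremal, and the limiting cost is $\mathbb E\log(1+S_s)$, where $S$ is an $\alpha$-stable subordinator. For the uniform distribution, the largest cost at entropy of order $n$ grows like $\log\log n$. Thus the dimension-free bound of Pal and Wong does not extend to general targets.

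## 1 Introduction

Let $\Delta_n=\{p\in(0,1)^n:\sum_ip_i=1\}$, $n\ge2$. The Dirichlet transport of Pal and Wong [10] is the Monge–Kantorovich problem on $\Delta_n$ with cost

$$c(p,q)=\log\Big(\frac1n\sum_{i=1}^n\frac{q_i}{p_i}\Big)-\frac1n\sum_{i=1}^n\log\frac{q_i}{p_i}.\tag{1}$$

Write $\mathbf C(P,Q)$ for the optimal cost of transporting $P$ to $Q$. In portfolio theory $c$ is the excess growth rate of the equal-weighted portfolio [3]. It is shown in [10] that the symmetric Dirichlet distribution $P_{n,\alpha}=\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ is the noise attached to this cost, as the Gaussian is to the quadratic cost. The Gaussian satisfies Talagrand's inequality [12], which bounds the quadratic cost by the relative entropy $H$. This suggests our question: *what is the largest value of $\mathbf C(P_{n,\alpha},Q)$ for a given value of $H(Q\mid P_{n,\alpha})$?*

One family of targets is treated in [10, Section 5]. Let $Q_n$ be the law of the spacings of $n-1$ independent points of $[0,1]$ with a continuous positive density $f$. It is proved there that $\limsup_n\mathbf C(P_{n,1},Q_n)\le\int f\log f$. (The bound is printed with the opposite sign, owing to a slip in the last display of its proof.) Since $H(Q_n\mid P_{n,1})=(n-1)\int f\log f$, one might expect $\mathbf C(P_{n,1},Q)$ to be at most of order $H(Q\mid P_{n,1})/n$ for every $Q$. We will see that this is false, and that the uniform distribution is exactly the critical case.

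Let $K_n(\alpha)$ be the least $K$ such that $\mathbf C(P_{n,\alpha},Q)\le K\,H(Q\mid P_{n,\alpha})$ for all $Q$. Theorem 1, in Section 3, gives one asymptotic formula for $K_n(\alpha)$, valid uniformly in $\alpha\in(0,\infty)$. It contains the following cases.

| Regime as $n\to\infty$ | $K_n(\alpha)\sim$ |
|---|---|
| $\alpha>1$ fixed, or $\alpha\to\infty$ | $1/(n(\alpha-1))$ |
| $\alpha=1$ | $(\log n)/n$ |
| $0<\alpha<1$ fixed | $\pi n^{-\alpha}/\sin\pi\alpha$ |
| $\alpha\log n\to0$ | $1/(\alpha^2\log n)$ |

The cost is asymmetric, and the reverse direction behaves differently. Its optimal constant is asymptotic to $1/(\alpha(1-n^{-\alpha}))$, with no transition at $\alpha=1$.

In Section 4 we go beyond linear bounds. Theorem 2 identifies, for $\alpha\le1$, the limit of the largest cost at the scale of entropy where this cost is of order one. An extremal target is obtained by removing a thin layer along the boundary of the simplex. The smallest coordinates of $p$ then have to be multiplied by very large factors, and these factors become the jumps of a stable subordinator.

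The closest earlier result is the transport inequality whose cost is the Bregman divergence of the potential, due to Bobkov and Ledoux [2]; see also Cordero-Erausquin [4]. Applied to a product of gamma distributions, it gives $K_n(\alpha)\le1/(n(\alpha-1))$ for $\alpha>1$. We do not claim this upper bound as new. It gives nothing for $\alpha\le1$, where the Bregman cost is nonpositive. Gozlan [7] characterizes transport inequalities on the line for even convex costs, up to constant factors. Concentration of Dirichlet distributions in the Euclidean norm is studied by Pal [9], and transport inequalities for a different logarithmic cost, on the sphere, by Fradelizi, Gozlan, Sadovsky and Zugmeyer [6]. To our knowledge, the inequality for the cost (1) and general targets has not been studied.

We use the coordinatewise coupling of Marton [8] and Talagrand [12]. The idea of exploiting the derivative term in Talagrand's one-dimensional computation is from [12, 1, 4], and that of splitting a convex cost into a part near the origin and a part vanishing there is from [7]. To these we add sharp one-dimensional estimates for the costs $(t-\ell)_+$, and a resampling of the smallest coordinates which produces the stable law.

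## 2 The transport problem

This section collects the estimates used later. The proofs of Lemmas 1 and 2 are in the Appendix.

### 2.1 The cost function

The expression (1) is nonnegative, and is unchanged if $p$ or $q$ is multiplied by a positive number. We therefore also use it on $(0,\infty)^n$. Put

$$\psi(t)=e^t-1-t.$$

For $\ell>0$ let $\psi_\ell$ be the $C^1$ function which equals $\psi$ on $(-\infty,\ell]$ and is affine on $[\ell,\infty)$. Write $\chi=\psi_{\log2}$. By comparing derivatives we see that

$$|\chi'|\le1,\qquad(\chi')^2\le4\chi,\qquad\chi(-t)\le2\chi(t),\tag{2}$$

$$\psi_L(t)=\chi(t)+\int_{\log2}^Le^\ell(t-\ell)_+\,d\ell,\qquad L\ge\log2.\tag{3}$$

We also need the functions

$$g_n(t)=\log\Big(1+\frac{(e^t-2)_+}n\Big),\qquad\theta_n(t)=\log\Big(1+\frac{e^t-1}n\Big)-\frac tn,$$

and the coordinate $\xi(p)=\log p_1-\frac1{n-1}\sum_{j\ge2}\log p_j$. The function $\theta_n$ is convex, with minimum $\theta_n(0)=0$.

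**Lemma 1.** *Let $p,q\in(0,\infty)^n$, $d_i=\log(q_i/p_i)$ and $\eta>0$. Then*

$$c(p,q)\le\frac1n\sum_i\psi_{\log n}(d_i),\tag{4}$$

$$c(p,q)\le\Big(1+\frac1{2\eta}\Big)\frac1n\sum_i\chi(d_i)+(1+\eta)\sum_ig_n(d_i),\tag{5}$$

$$c(p,q)\ge\theta_n\big(\xi(q)-\xi(p)\big).\tag{6}$$

**Definition 1 (Regular measure).** A probability measure is *regular* with respect to another if it has a continuous density which is bounded above and bounded away from zero.

From now on $P=P_{n,\alpha}$. The next lemma reduces all our upper bounds to regular targets.

**Lemma 2.** *If $H(Q\mid P)<\infty$, there are regular $Q_k$ such that $H(Q_k\mid P)\to H(Q\mid P)$, $\mathbf C(P,Q)\le\liminf_k\mathbf C(P,Q_k)$ and $\mathbf C(Q,P)\le\liminf_k\mathbf C(Q_k,P)$.*

### 2.2 Monotone transport of the gamma distribution

Let $\gamma$ be the $\mathrm{Gamma}(\alpha,1)$ distribution and $F$ its distribution function. Let $\nu$ be regular with respect to $\gamma$, and let $T$ be the increasing map pushing $\gamma$ to $\nu$. For $X\sim\gamma$ put

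$$d=\log\frac{T(X)}X,\qquad h=H(\nu\mid\gamma).$$

**Lemma 3.** *For every $C^1$ function $W$ on $\mathbb R$ with $W'>-1$,*

$$h\ge\mathbb E\big[X(\psi(d)-W(d))\big]+\mathbb E\big[\alpha W(d)-W'(d)+\log(1+W'(d))\big].\tag{7}$$

*Proof.* Let $\rho=d\nu/d\gamma$, and regard $d$ as a $C^1$ function of $x$. The ratios $F(T(x))/F(x)$ and $(1-F(T(x)))/(1-F(x))$ are bounded above and away from zero. Now $F(x)$ is of order $x^\alpha$ at zero, and $1-F(x)$ is of order $x^{\alpha-1}e^{-x}$ at infinity. It follows that $d$ and $T(x)-x$ are bounded, in terms of $\alpha$ and the bounds on $\rho$.

Write $\dot d=xd'(x)$, so that $T'=e^d(1+\dot d)$. The change of variables formula gives

$$\log\rho(T(x))=x(e^d-1)-\alpha d-\log(1+\dot d).\tag{8}$$

In particular $\dot d$ is bounded. The inequality $\log z\le z-1$, with $z=(1+\dot d)(1+W'(d))$, gives

$$-\log(1+\dot d)\ge\log(1+W'(d))-W'(d)-(1+W'(d))\dot d.$$

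Integration by parts against $\gamma$ gives

$$\mathbb E[(1+W'(d))\dot d]=\mathbb E[(X-\alpha)(d+W(d))].$$

The expectation of the left side of (8) is $h$, and (7) follows. ∎

**Proposition 1.** *Let $a=\min(\alpha,1)$ and $\ell>0$. Then*

$$\mathbb E[X\psi(d)]\le h,\qquad\mathbb E\chi(d)\le\frac{16h}{\alpha a},\tag{9}$$

$$\mathbb E(d-\ell)_+\le\frac h{\alpha(e^{\alpha\ell}-1)}\qquad\text{if }\alpha\le1,\tag{10}$$

$$(\alpha-1)\mathbb E\psi_\ell(d)+(e^\ell-1)\mathbb E(d-\ell)_+\le h\qquad\text{if }\alpha\ge1,\tag{11}$$

$$\mathbb E(-d-\ell)_+\le\frac h{\alpha(1-e^{-a\ell})}.\tag{12}$$

*Proof.* Taking $W=0$ gives the first part of (9). In all other cases we choose $W\le\psi$ and discard the first term of (7). Write $\mathcal AW=\alpha W-W'+\log(1+W')$.

Take $W=a\chi/8$. Since $w-\log(1+w)\le w^2$ for $|w|\le1/2$, we get from (2) that $\mathcal AW\ge(\alpha a/8-a^2/16)\chi\ge\alpha a\chi/16$. This proves (9).

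Next, $\psi(at)/a\le\psi(t)$ by convexity. Let $W(t)=\psi(at)/a$ for $t\le\ell$, continued along its tangent for $t>\ell$. Then $W'-\log(1+W')=\psi(a\min(t,\ell))$, so

$$\mathcal AW(t)=(\alpha-a)W(t)+a(e^{a\ell}-1)(t-\ell)_+.$$

This proves (10) and (11).

Finally, let $W(t)=\psi(at)/a$ for $t\ge-\ell$, continued along its tangent for $t<-\ell$. In the same way,

$$\mathcal AW(t)=(\alpha-a)W(t)+a(1-e^{-a\ell})(-t-\ell)_+.$$

As $W(t)\ge(1-e^{-a\ell})(-t-\ell)_+$, we obtain (12). ∎

### 2.3 The triangular coupling

Let $Q$ be regular with density $\rho=dQ/dP$, and write $H=H(Q\mid P)$. Recall that $P$ is the image of $\gamma^{\otimes n}$ under normalization, $y\mapsto y/\sum_jy_j$. The measure

$$\tilde Q(dy)=\rho\Big(y\Big/\sum_jy_j\Big)\gamma^{\otimes n}(dy)$$

has image $Q$, and $H(\tilde Q\mid\gamma^{\otimes n})=H$.

Let $X_1,\dots,X_n$ be independent with law $\gamma$. Having constructed $Y_1,\dots,Y_{i-1}$, let $\nu_i$ be the conditional law under $\tilde Q$ of the $i$th coordinate given these values. It is regular, by dominated convergence. Let $Y_i$ be the image of $X_i$ under the increasing map from $\gamma$ to $\nu_i$. Then $Y\sim\tilde Q$, so normalizing $X$ and $Y$ couples $P$ and $Q$. Put

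$$d_i=\log(Y_i/X_i),\qquad h_i=H(\nu_i\mid\gamma).$$

The variable $h_i$ is a function of $X_1,\dots,X_{i-1}$, and the chain rule gives $\sum_i\mathbb Eh_i=H$. Apply Proposition 1 conditionally and sum over $i$. We find that **(9)–(12) hold with $H$ in place of $h$, and with each left side summed over the pairs $(X_i,d_i)$.** This is the form in which we use them.

## 3 The optimal constant

### 3.1 Statement of main result

**Definition 2 (Talagrand constants).** With suprema over all $Q$ such that $0<H(Q\mid P)<\infty$, let

$$K_n(\alpha)=\sup_Q\frac{\mathbf C(P,Q)}{H(Q\mid P)},\qquad K_n^*(\alpha)=\sup_Q\frac{\mathbf C(Q,P)}{H(Q\mid P)}.$$

Define

$$\kappa_n(\alpha)=\frac{\omega(\alpha)}{n(1-n^{-\alpha})}\int_1^nz^{-\alpha}dz,\qquad\omega(\alpha)=\begin{cases}\pi(1-\alpha)/\sin\pi\alpha,&\alpha<1,\\1,&\alpha\ge1.\end{cases}$$

**Theorem 1.** *As $n\to\infty$,*

$$\sup_{\alpha>0}\Big|\frac{K_n(\alpha)}{\kappa_n(\alpha)}-1\Big|\to0,\qquad\sup_{\alpha>0}\big|\alpha(1-n^{-\alpha})K_n^*(\alpha)-1\big|\to0.$$

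*For the uniform distribution and every $n\ge2$,*

$$\frac{\log n}n\le K_n(1)\le\frac{\log n+16}n.\tag{13}$$

**Remark 1.** The transition has width $1/\log n$: if $\alpha=1+u/\log n$, then $K_n(\alpha)\sim\frac{1-e^{-u}}u\cdot\frac{\log n}n$. The theorem also covers the noise of the particle system in [10], where $\alpha=\lambda/n$. If $\lambda/n\to\infty$, then $K_n\sim1/\lambda$, as the Gaussian analogy predicts. If $\lambda$ is fixed, $P$ is a marginal of the Dirichlet process, and $K_n\sim n^2/(\lambda^2\log n)$. So no inequality of this form holds uniformly over these marginals. We do not determine the exact constants for fixed $n$.

To prove the uniform limits it suffices to consider a sequence $\alpha=\alpha_n$ converging to some $\alpha_*\in[0,\infty]$, and we may assume that all its terms lie on one side of $1$. Two integrals will appear:

$$I_n=\int_2^\infty\frac{(n-2)\,dz}{\alpha(z^\alpha-1)(n-2+z)^2},\qquad J_n=\frac{n-1}n\int_1^\infty\frac{(z-1)\,dz}{z(n-1+z)(z^\alpha-1)}.$$

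Their asymptotics are verified in the Appendix.

**Lemma 4.** *Let $\alpha=\alpha_n\to\alpha_*\in[0,1]$.*

*(i) If $\alpha_n\le1$, then $I_n\sim\kappa_n(\alpha)$ and $n\alpha^2\kappa_n(\alpha)\to\infty$.*

*(ii) If $\alpha_*>0$, then $\liminf J_n/\kappa_n(\alpha)\ge1$.*

*(iii) If $\alpha_*=0$, then $\kappa_n(\alpha)\sim1/(\alpha(n^\alpha-1))$.*

### 3.2 Proof of Theorem 1: upper bounds

We take $Q$ regular and use the coupling of Section 2.3.

*Step 1: $\alpha\ge1$.* Let $G(\ell)=\sum_i\mathbb E\psi_\ell(d_i)$. By (3), $G'(\ell)=e^\ell\sum_i\mathbb E(d_i-\ell)_+$ for $\ell\ge\log2$. Hence (11) says that

$$\frac d{d\ell}\big[(e^\ell-1)^{\alpha-1}G(\ell)\big]\le(e^\ell-1)^{\alpha-2}e^\ell H.$$

Integrate from $\log2$ to $\log(n+1)$, and use $G(\log2)\le16H$ from (9). This gives

$$G(\log n)\le G(\log(n+1))\le n^{1-\alpha}\Big(16+\int_1^nz^{\alpha-2}dz\Big)H.\tag{14}$$

By (4), $\mathbf C(P,Q)\le G(\log n)/n$. Taking $\alpha=1$ gives the upper bound in (13). In general the integral in (14) is at least $\log n$, and the substitution $z\mapsto n/z$ shows that it equals $(n^\alpha-1)\kappa_n(\alpha)$. Therefore

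$$K_n(\alpha)\le(1+16/\log n)\,\kappa_n(\alpha).$$

*Step 2: $\alpha\le1$.* The function $g_n$ is convex, and

$$g_n(t)=\frac2n(t-\log2)_++\int_{\log2}^\infty\frac{(n-2)e^\ell}{(n-2+e^\ell)^2}(t-\ell)_+\,d\ell.$$

Insert this in (5), and apply (9) and (10). Since $2^\alpha-1\ge\alpha\log2$, we get

$$K_n(\alpha)\le\frac{C_\eta}{n\alpha^2}+(1+\eta)I_n,$$

where $C_\eta$ depends only on $\eta$. Lemma 4(i), followed by $\eta\downarrow0$, gives $\limsup K_n/\kappa_n\le1$.

*Step 3: the reverse direction.* Apply (4) to $c(Y,X)$, and then use (2), (3), (9) and (12). With $a=\min(\alpha,1)$,

$$K_n^*(\alpha)\le\frac{32}{n\alpha a}+\frac1{n\alpha}\int_2^n\frac{dz}{1-z^{-a}}.$$

By concavity of $x\mapsto1-e^{-ax}$, we have $1-n^{-a}\le a\log n$, and $(1-n^{-a})/(1-z^{-a})\le\log n/\log z$ for $z\le n$. Thus

$$\alpha(1-n^{-a})K_n^*(\alpha)\le\frac{32\log n}n+\frac1n\int_2^n\frac{\log n}{\log z}\,dz=1+O(1/\log n).$$

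Finally, $1-n^{-\alpha}\le\frac n{n-1}(1-n^{-a})$. This proves the upper bound for $K_n^*$.

### 3.3 Proof of Theorem 1: lower bounds

We use the classical fact that, on the line, the quantile coupling minimizes the expectation of a nonnegative convex function of the difference [11, Chapter 2].

*Step 1: reduction to the unit interval.* Under $P$, the coordinate $\xi$ is distributed as $\log X_1-Z$, where $Z=\frac1{n-1}\sum_{j\ge2}\log X_j$. Its distribution function is $F_\xi(x)=\mathbb EF(e^{x+Z})$. Since $F(y)/y^\alpha$ decreases, so does $e^{-\alpha x}F_\xi(x)$. Hence

$$F_\xi^{-1}(v)-F_\xi^{-1}(u)\ge\frac1\alpha\log\frac vu,\qquad0<u<v<1.\tag{15}$$

Let $U$ be uniform on $(0,1)$, and let $V=\tau(U)$, where $\tau:(0,1)\to(0,1)$ is continuous and piecewise $C^1$ with $\tau'>0$. If $r$ is the density of $V$, define $dQ=r(F_\xi(\xi))\,dP$. Then $H(Q\mid P)=-\mathbb E\log\tau'(U)$. By (6), the optimality of the quantile coupling, and (15),

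$$\mathbf C(P,Q)\ge\mathbb E\,\theta_n\Big(\frac1\alpha\log\frac VU\Big),\qquad\mathbf C(Q,P)\ge\mathbb E\,\theta_n\Big(\frac1\alpha\log\frac UV\Big).\tag{16}$$

*Step 2: $0<\alpha_*\le1$.* Take $\tau(u)=\epsilon+(1-\epsilon)u$. The entropy is $-\log(1-\epsilon)$, and

$$\mathbb P\big(\log(V/U)>\alpha\ell\big)=\frac\epsilon{e^{\alpha\ell}-1+\epsilon}.$$

Letting $\epsilon\downarrow0$ in (16) gives

$$K_n(\alpha)\ge\int_0^\infty\frac{\theta_n'(\ell)}{e^{\alpha\ell}-1}\,d\ell=J_n.$$

Now apply Lemma 4(ii). For $\alpha=1$ we have $J_n=(\log n)/n$, which completes (13).

*Step 3: $\alpha_*=0$, and the reverse direction.* Fix $b>0$, $b\ne1$, and a small $\epsilon>0$. Let $\tau(u)=b\epsilon(u/\epsilon)^{1/b}$ on $(0,\epsilon]$, and let $\tau$ be affine on $[\epsilon,1]$ with $\tau(1)=1$. The entropy is

$$\epsilon\Big(\frac1b-1\Big)-(1-\epsilon)\log\frac{1-b\epsilon}{1-\epsilon}=\epsilon\,\frac{(b-1)^2}b+O(\epsilon^2).$$

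On the event $\{U\le\epsilon\}$ we have $\log(V/U)=\log b+(1-1/b)\log(\epsilon/U)$. Also,

$$\theta_n(t)\ge\Big(1-\frac1n\Big)(t-\ell_n)_+,\qquad\ell_n=\frac{n\log n}{n-1}.$$

Choose $b=e^{\alpha\ell_n}$ in the first inequality of (16), and $b=e^{-\alpha\ell_n}$ in the second. In each case the cost is at least $(1-1/n)\,\epsilon\,|1-1/b|/\alpha$. Letting $\epsilon\downarrow0$, we obtain

$$K_n(\alpha)\ge\frac{1-1/n}{\alpha(e^{\alpha\ell_n}-1)},\qquad K_n^*(\alpha)\ge\frac{1-1/n}{\alpha(1-e^{-\alpha\ell_n})}.$$

By concavity, $1-e^{-\alpha\ell_n}\le\frac n{n-1}(1-n^{-\alpha})$. This settles $K_n^*$ for all $\alpha$. Together with $\ell_n-\log n\to0$ and Lemma 4(iii), it also settles $K_n$ when $\alpha_*=0$.

*Step 4: $1<\alpha_*<\infty$.* Here $n\kappa_n\to1/(\alpha_*-1)$. Let $Q$ be the law of the normalization of $(X_1+1,X_2,\dots,X_n)$. Normalization does not increase relative entropy, so

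$$H(Q\mid P)\le(\alpha-1)\,\mathbb E\Big[\frac1{X_1}-\log\Big(1+\frac1{X_1}\Big)\Big]\longrightarrow(\alpha_*-1)A.$$

Here $A=\mathbb E\psi(\log(1+1/X))\in(0,\infty)$ and $X\sim\mathrm{Gamma}(\alpha_*,1)$.

Since $\operatorname{Var}Z\to0$, the laws of $\xi+\mathbb EZ$ under $P$ and $Q$ converge to those of $\log X$ and $\log(X+1)$. Moreover $0\le n\theta_n\to\psi$ locally uniformly. Take a weakly convergent subsequence of the couplings of these laws induced by optimal couplings of $P$ and $Q$. By (6) and Fatou's lemma, $\liminf n\mathbf C(P,Q)$ is at least the optimal cost from $\log X$ to $\log(X+1)$ for the cost $\psi(y-x)$. The quantile coupling shows that this is $A$. Hence $\liminf nK_n\ge1/(\alpha_*-1)$.

*Step 5: $\alpha_*=\infty$.* Now $n\alpha\kappa_n\to1$. Let $Q$ be the law of the normalization of $(2X_1,X_2,\dots,X_n)$. Then $H(Q\mid P)\le\alpha\psi(\log2)$. By (6) and Jensen's inequality, $\mathbf C(P,Q)\ge\theta_n(\log2)\sim\psi(\log2)/n$. The proof of Theorem 1 is complete. ∎

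## 4 The largest cost at a given entropy

### 4.1 Statement of main result

In this section $\alpha\in(0,1]$ is fixed. For $h>0$ let

$$\Phi_n(h)=\sup\{\mathbf C(P,Q):H(Q\mid P)\le h\}.$$

**Definition 3 (Concentric simplex).** For $0<t<1/n$ let $\Delta_n(t)=\{p\in\Delta_n:\min_ip_i\ge t\}$. Given $h>0$, choose $t$ so that $P(\Delta_n(t))=e^{-h}$, and let $P^h$ be $P$ conditioned on $\Delta_n(t)$. Thus $H(P^h\mid P)=h$.

For $\alpha<1$, let $v_n=n^\alpha$, and let $S$ be the subordinator with no drift and Lévy measure $\alpha z^{-\alpha-1}dz$. For $\alpha=1$, let $v_n=n/\log n$ and $S_s=s$. Put

$$\Psi(s)=\mathbb E\log(1+S_s).$$

For $\alpha<1$, the formula $\log(1+z)=\int_0^\infty(1-e^{-tz})e^{-t}\,dt/t$ gives

$$\Psi(s)=\int_0^\infty\big(1-e^{-s\Gamma(1-\alpha)t^\alpha}\big)e^{-t}\,\frac{dt}t.$$

In both cases $\Psi$ is continuous, increasing and concave.

**Theorem 2.** *Let $0<\alpha\le1$ and $s>0$. Then*

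$$\lim_{n\to\infty}\Phi_n(sv_n)=\lim_{n\to\infty}\mathbf C(P,P^{sv_n})=\mathbb E\log(1+S_s).\tag{17}$$

*If $\alpha=1$, then also*

$$\Phi_n(sn)\sim\mathbf C(P,P^{sn})\sim\log\log n.\tag{18}$$

**Remark 2.** For $\alpha<1$ we have $\Psi'(0)=\pi/\sin\pi\alpha$, in agreement with Theorem 1. The theorem also has a geometric consequence. Let $A\subset\Delta_n$ have at least the fraction $e^{-sn/\log n}$ of the volume, and take $Q$ uniform on $A$. Then the average of $\inf_{q\in A}c(p,q)$ over uniform $p$ is at most $\log(1+s)+o(1)$.

### 4.2 Proof of Theorem 2: upper bounds

By Lemma 2 and the continuity of $\Psi$, we may take $Q$ regular. We keep the notation of Section 2.3, and put $m=\frac1n\sum_i\mathbb Ed_i$. By (9) and Jensen's inequality, $\chi(m)\le16H/(n\alpha^2)$. Hence

$$|m|\le C\big(H/n+\sqrt{H/n}\big).\tag{19}$$

Here and below, constants may depend on $\alpha$.

*Step 1: $\alpha=1$.* Let $L=\log n$ and $b_i=\min(d_i,L)$. Then $e^{b_i}\le1+d_i+\psi_L(d_i)$, and

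$$\log\Big(\frac1n\sum_ie^{d_i}\Big)\le\log\Big(\frac1n\sum_ie^{b_i}\Big)+\sum_i(d_i-L)_+.$$

By Jensen's inequality, (14), (10) and (19),

$$\begin{aligned}\mathbf C(P,Q)&\le\log\Big(1+m+\frac{16+\log n}nH\Big)+\frac H{n-1}-m\\&\le\log\Big(1+\frac{H\log n}n\Big)+C\Big(\frac Hn+\sqrt{\frac Hn}\Big).\end{aligned}$$

This gives the upper bounds in (17) and (18) for $\alpha=1$.

In the remaining steps $\alpha<1$ and $H\le sn^\alpha$. In the triangular coupling, $\nu_i$ may depend on whether a very small coordinate has already appeared. We remove this dependence by resampling the small coordinates of $X$ while keeping $Y$ fixed.

*Step 2: a quantile bound.* Let $\Lambda=-\log(1-F)$. Since $\alpha<1$, we have $1-F(y)\le e^{-y}$. Thus $\Lambda(y)\ge y$ and $\Lambda'(y)\ge y^{\alpha-1}/\Gamma(\alpha)$, and so

$$F(y)\le\frac{y^\alpha}{\Gamma(1+\alpha)}\le\Lambda(y).\tag{20}$$

Fix $0<\eta\le1/4$. We claim that if $y$ is the $u$-quantile of $\nu_i$, then

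$$(1-u-\eta)\Lambda(y)\le h_i+u\log(1/\eta).\tag{21}$$

Indeed, restricting the relative entropy to the partition of $(0,\infty)$ at $y$ gives

$$\begin{aligned}h_i&\ge u\log\frac u{F(y)}+(1-u)\log(1-u)+(1-u)\Lambda(y)\\&\ge(1-u)\Lambda(y)-u\Big(1+\log\frac{\Lambda(y)}u\Big).\end{aligned}$$

Now use $1+\log z\le\eta z+\log(1/\eta)$.

Put $u_i=\eta\min(h_i,1)$, and let $y_i$ be the $u_i$-quantile of $\nu_i$ (zero if $u_i=0$). By (21),

$$\Lambda(y_i)\le\beta h_i,\qquad\beta=\frac{1+\eta\log(1/\eta)}{1-2\eta}.\tag{22}$$

Note that $\beta\to1$ as $\eta\downarrow0$.

*Step 3: resampling.* Let $U_i=F(X_i)$ and $\mathcal I=\{i:U_i\le u_i\}$. Let $\zeta_1,\dots,\zeta_n$ be independent standard exponential variables, independent of $X$. Define

$$\tilde X_i=\begin{cases}F^{-1}\big(u_i(1-e^{-\zeta_i})\big),&i\in\mathcal I,\\X_i,&i\notin\mathcal I.\end{cases}$$

Given $(X_j,\zeta_j)_{j<i}$, the threshold $u_i$ is fixed and $F(\tilde X_i)$ is uniform. Therefore $\tilde X\sim\gamma^{\otimes n}$. The expectation of the second term of (1) depends only on the marginals, so

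$$\mathbf C(P,Q)\le\mathbb E\log\Big(\frac1n\sum_i\frac{Y_i}{\tilde X_i}\Big)-m.\tag{23}$$

For $i\in\mathcal I$ put $w_i=n^{-1}Y_i\,(\Gamma(1+\alpha)u_i)^{-1/\alpha}$. By (20) and the inequality $(1-e^{-\zeta})^{-1}\le1+1/\zeta$,

$$\frac{Y_i}{n\tilde X_i}\le w_i(1+1/\zeta_i)^{1/\alpha}\le(1+\eta)w_i\zeta_i^{-1/\alpha}+C_\eta w_i.$$

It follows that

$$\frac1n\sum_i\frac{Y_i}{\tilde X_i}\le1+B+(1+\eta)\sum_{i\in\mathcal I}w_i\zeta_i^{-1/\alpha},\tag{24}$$

where

$$B=\frac1n\sum_{i\notin\mathcal I}(e^{d_i}-1)_++C_\eta\sum_{i\in\mathcal I}w_i.$$

*Step 4: $\mathbb EB\to0$, uniformly in $Q$.* Suppose $i\notin\mathcal I$. If $U_i>\eta$, then $\psi(d_i)\le C_\eta X_i\psi(d_i)$. If $u_i<U_i\le\eta$, then $h_i<U_i/\eta$. Since $Y_i$ is the $U_i$-quantile of $\nu_i$, (20) and (21) give

$$e^{\alpha d_i}\le\Lambda(Y_i)/U_i\le C_\eta,$$

and hence $\psi(d_i)\le C_\eta\chi(d_i)$. By (9),

$$\frac1n\,\mathbb E\sum_{i\notin\mathcal I}\psi(d_i)\le C_\eta H/n\to0.$$

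For every $\epsilon>0$ we have $(e^t-1)_+\le\epsilon+C_\epsilon\psi(t)$. So the first term of $B$ has vanishing expectation.

For the second term, condition on $X_1,\dots,X_{i-1}$. The event $i\in\mathcal I$ has probability $u_i$, and on it $Y_i\le y_i$. If $0<h_i\le1$, then (20) and (22) show that $y_iu_i^{-1/\alpha}\le C_\eta$, and we have $u_i\le h_i$. If $h_i>1$, then $u_i=\eta$ and $y_i\le\Lambda(y_i)\le\beta h_i$. In both cases the conditional expectation of $w_i1_{\{i\in\mathcal I\}}$ is at most $C_\eta h_i/n$. Summing over $i$ gives $C_\eta H/n\to0$.

*Step 5: comparison with the subordinator.* Let $\sigma=\sum_{i\in\mathcal I}w_i^\alpha$. For $i\in\mathcal I$, (20) and (22) give $w_i^\alpha\le\beta h_i/(n^\alpha u_i)$. Conditioning as in Step 4, we get

$$\mathbb E\sigma\le\beta H/n^\alpha\le\beta s.$$

Now condition on all of $X$, which fixes $\mathcal I$ and the $w_i$. The largest jump of $S$ in a time interval of length $w^\alpha$ has distribution function $\exp(-w^\alpha z^{-\alpha})$, which is also that of $w\zeta_1^{-1/\alpha}$. Using disjoint intervals, we see that $\sum_{i\in\mathcal I}w_i\zeta_i^{-1/\alpha}$ is conditionally stochastically dominated by the value at time $\sigma$ of an independent copy of $S$. By (19), (23), (24) and the concavity of $\Psi$,

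$$\mathbf C(P,Q)\le\mathbb EB+\log(1+\eta)+\mathbb E\Psi(\sigma)-m\le\Psi(\beta s)+\eta+o(1).$$

Letting $n\to\infty$ and then $\eta\downarrow0$ proves the upper bound in (17).

### 4.3 Proof of Theorem 2: lower bounds

We use two classical limit theorems [5, Sections VII.7 and XIII.6]. They apply because $\mathbb P(1/X_1>z)\sim z^{-\alpha}/\Gamma(1+\alpha)$:

$$\Big(\frac{\Gamma(1+\alpha)}n\Big)^{1/\alpha}\sum_{i=1}^n\frac1{X_i}\Rightarrow S_1\quad(\alpha<1),\qquad\frac1{n\log n}\sum_{i=1}^n\frac1{X_i}\Rightarrow1\quad(\alpha=1).\tag{25}$$

Write $\bar X=\frac1n\sum_iX_i$, and let $o_{\mathbb P}(1)$ denote a term tending to zero in probability.

*Step 1: the size of the simplex.* Let $\Delta_n(t_n)$ be the simplex defining $P^{sv_n}$. Define $\epsilon_n\to0$ by $n\epsilon_n^\alpha=s\,\Gamma(1+\alpha)v_n$. For $0<r<1$ and large $n$,

$$P\Big(\Delta_n\Big(\frac{r^2\epsilon_n}{n\alpha}\Big)\Big)\ge\mathbb P\Big(\min_iX_i>r\epsilon_n,\ \bar X\le\frac\alpha r\Big)\ge\frac12\big(1-F(r\epsilon_n)\big)^n>e^{-sv_n}.$$

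The second inequality is Chebyshev's inequality, applied conditionally on $\min_iX_i>r\epsilon_n$. The third holds because $nF(r\epsilon_n)\sim r^\alpha sv_n$. Consequently

$$t_n\ge(1-o(1))\,\frac{\epsilon_n}{n\alpha}.\tag{26}$$

*Step 2: the bulk of the coordinates.* Let $(p,q)$ be an optimal coupling of $P$ and $P^{sv_n}$. Multiplying $p$ by an independent $\mathrm{Gamma}(n\alpha,1)$ variable, we may assume that $np_i=X_i/\bar X$ with $X\sim\gamma^{\otimes n}$. Put

$$D(p)=\frac1n\sum_i\log(np_i)=\frac1n\sum_i\log X_i-\log\bar X.$$

By Chernoff's bound, $D$ lies outside any fixed neighborhood of $\mathbb E\log X_1-\log\alpha$ with $P$-probability exponentially small in $n$. The density of $P^{sv_n}$ is at most $e^{sv_n}=e^{o(n)}$, so $D(q)$ converges in probability to the same constant. Thus

$$\frac1n\sum_i\log\frac{q_i}{p_i}=o_{\mathbb P}(1).\tag{27}$$

Let $\mathcal J=\{i:X_i\le1/\log n\}$ and $k=|\mathcal J|$. Both $k/n$ and $\frac1n\sum_{i\in\mathcal J}|\log(np_i)|$ are $o_{\mathbb P}(1)$, because $\log X_1$ is integrable. By concavity of the logarithm, $\sum_{i\in\mathcal J}\log(nq_i)\le k\log(n/k)$. With (27), this shows that $\frac1n\sum_{i\notin\mathcal J}\log(q_i/p_i)\ge-o_{\mathbb P}(1)$. The inequality of arithmetic and geometric means now gives

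$$\frac1n\sum_{i\notin\mathcal J}\frac{q_i}{p_i}\ge1-o_{\mathbb P}(1).\tag{28}$$

*Step 3: the small coordinates.* Since $q_i\ge t_n$ and $\bar X\to\alpha$ in probability, (26) gives

$$\frac1n\sum_{i\in\mathcal J}\frac{q_i}{p_i}\ge(1-o_{\mathbb P}(1))Z_n,\qquad Z_n=\frac{\epsilon_n}n\sum_{i\in\mathcal J}\frac1{X_i}.$$

The sum of $1/X_i$ over $i\notin\mathcal J$ is at most $n\log n$. When $\alpha=1$, its mean is $O(n\log\log n)$. In either case it is negligible in (25), so $Z_n\Rightarrow s^{1/\alpha}S_1$, which has the law of $S_s$. Together with (27) and (28), this yields

$$c(p,q)\ge\log(1+Z_n)-o_{\mathbb P}(1).$$

As $c\ge0$, Fatou's lemma gives $\liminf_n\mathbf C(P,P^{sv_n})\ge\Psi(s)$. This proves (17).

*Step 4: entropy of order $n$.* Let $\alpha=1$. Then $P(\Delta_n(t))=(1-nt)^{n-1}$, so the simplex defining $P^{sn}$ has $nt\ge1-e^{-s}$. Also $D(q)\le0$ for every $q\in\Delta_n$. For any coupling, represented as in Step 2,

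$$c(p,q)\ge\log(1-e^{-s})+\log\Big(\frac1n\sum_i\frac1{X_i}\Big)+\frac1n\sum_i\log X_i.$$

By (25), the right side divided by $\log\log n$ tends to one in probability. Fatou's lemma gives the lower bound in (18), and Theorem 2 is proved. ∎

## Appendix

*Proof of Lemma 1.* Let $\phi(z)=z$ for $0\le z\le1$, and $\phi(z)=1+\log z$ for $z\ge1$. This function is concave and vanishes at zero, so it is subadditive. It also dominates $1+\log z$. Hence

$$c(p,q)\le\sum_i\Big[\phi\Big(\frac{e^{d_i}}n\Big)-\frac{1+d_i}n\Big]=\frac1n\sum_i\psi_{\log n}(d_i),$$

which is (4).

For (5), put

$$b_i=\min(d_i,\log2),\qquad A=\frac1n\sum_ie^{b_i},\qquad Z=\frac1n\sum_i(e^{d_i}-2)_+.$$

Then $\frac1n\sum_ie^{d_i}=A+Z$, and

$$\log(A+Z)\le\log(1+Z)+\frac{A-1}{1+Z}\le\log(1+Z)+(A-1)+(1-A)_+\frac Z{1+Z}.$$

We have $A-1-\frac1n\sum_id_i\le\frac1n\sum_i\chi(d_i)$. The last term of the display is at most

$$\eta\Big(\frac Z{1+Z}\Big)^2+\frac{(1-A)_+^2}{4\eta}\le\eta\log(1+Z)+\frac1{2\eta n}\sum_i\chi(d_i).$$

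Here we used Jensen's inequality and $(1-e^t)^2\le2\psi(t)$ for $t\le0$. Since $\log(1+Z)\le\sum_ig_n(d_i)$, we obtain (5).

Finally, replacing $d_2,\dots,d_n$ by their average can only decrease (1), and the resulting value is the right side of (6). ∎

*Proof of Lemma 2.* Truncate $dQ/dP$ below at $1/k$ and above at $k$, and normalize. These measures converge to $Q$ in total variation, and their entropies converge by dominated convergence. Each truncated density can be approximated in $L^1(P)$ by continuous functions with the same bounds, and again the entropies converge after normalizing. A diagonal choice gives $Q_k$. The cost is continuous and nonnegative on $\Delta_n\times\Delta_n$, so $\mathbf C$ is lower semicontinuous under weak convergence of the marginals [13, Chapter 4]. ∎

*Proof of Lemma 4.* Suppose first that $\alpha_*<1$. By definition,

$$\alpha(n^\alpha-1)\kappa_n(\alpha)=\frac{\pi\alpha}{\sin\pi\alpha}(1-n^{\alpha-1})\longrightarrow\frac{\pi\alpha_*}{\sin\pi\alpha_*},$$

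where the limit is read as $1$ if $\alpha_*=0$. This proves (iii). Since $n^\alpha-1\le\alpha n^\alpha\log n$, it also shows that $n\alpha^2\kappa_n\to\infty$.

Substituting $z=ny$ gives

$$\alpha(n^\alpha-1)I_n=\int_{2/n}^\infty y^{-\alpha}\,\frac{1-n^{-\alpha}}{1-(ny)^{-\alpha}}\,\frac{1-2/n}{(1-2/n+y)^2}\,dy.$$

By concavity, the middle factor lies between $1$ and $\log n/\log(ny)$. It therefore tends to one, and it is bounded by $1+\max(0,\log_2(1/y))$. By dominated convergence, the integral tends to

$$\int_0^\infty\frac{y^{-\alpha_*}}{(1+y)^2}\,dy=\frac{\pi\alpha_*}{\sin\pi\alpha_*}.$$

This proves (i). If $\alpha_*>0$, the same substitution and Fatou's lemma give

$$\liminf n^\alpha J_n\ge\int_0^\infty\frac{y^{-\alpha_*}}{1+y}\,dy=\frac\pi{\sin\pi\alpha_*},$$

which proves (ii).

Now let $\alpha_*=1$. Then $\kappa_n\sim M_n:=\frac1n\int_1^nz^{-\alpha}dz$. Restricting this integral to $[1,R]$ or to $[n/R,n]$, with $R$ arbitrarily large, shows that

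$$n^{-1}+n^{-\alpha}=o(M_n).$$

In particular $n\alpha^2\kappa_n\to\infty$. For fixed large $R$, the ranges $z\le R$ and $z\ge n/R$ contribute $O_R(n^{-1}+n^{-\alpha})$ to each of $I_n$, $J_n$ and $M_n$. On $[R,n/R]$, the integrands of $I_n$ and $J_n$ both equal $n^{-1}z^{-\alpha}(1+O(R^{-1/2})+o(1))$. Letting $n\to\infty$ and then $R\to\infty$ gives $I_n\sim J_n\sim M_n$. ∎
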